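# Active Bipartite Ranking Beyond the Gap Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $\beta$-Hölder posterior on $[0,1]^d$, Cheshire and Clémençon bound the number of labels needed to come within $\epsilon$ of the optimal ROC curve by a gap complexity $H$. This quantity depends only on that curve and on the proportion of positives. For posteriors bounded away from $0$ and $1$, we determine the best bound of this kind, and it can be polynomially smaller than $H$. Its main term is governed by the distance between arcs of the ROC curve and their chords. We give an algorithm that attains the bound. We prove a matching lower bound in every dimension, on posteriors whose optimal ROC curves differ from a prescribed one by an arbitrarily small fraction of $\epsilon$. The bounds agree up to logarithmic factors and a constant rescaling of $\epsilon$. Consequently $H$ can be lowered to $H^{\kappa}$, where $\kappa=\max\{\beta/(1+\beta),\,2\beta/(2\beta+d)\}$, and around no fixed non-constant posterior can it be lowered further. For Lipschitz posteriors and $d\ge2$ the gain is a square root, and it already occurs for a clipped linear function.

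## 1 Introduction

In credit scoring, medical screening or document retrieval, one wants to order instances $x$ so that those with a positive label tend to come first. This is *bipartite ranking*. The best order is that of the posterior $\eta(x)=\mathbb P(Y=1\mid X=x)$, and any other order is judged by how far its ROC curve falls below the optimal curve $\mathrm{ROC}^*$.

Cheshire et al. (2023) introduced an active version of the problem, in which the learner chooses where to request labels. Cheshire and Clémençon (2025) extended it to Hölder posteriors. Both works attach to each point a *gap*: roughly, the radius $z$ at which
$$z\cdot\lambda\{y:|\eta(y)-\eta(x)|\le z\}$$
reaches $\epsilon$. Their algorithms estimate $\eta(x)$ to within the gap. In the Hölder case this costs $H=\int\mathrm{gap}^{-2-d/\beta}$ labels, up to logarithms. For $d=1$, Cheshire and Clémençon also give a lower bound of this order, on some posterior with comparable gaps.

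The gap is smallest where $\eta$ is flat. Yet on a flat region every order is correct. A learner must check that the region is flat and find the exceptional points hidden in it, but it need not map the region to accuracy $\epsilon$. The gap does not distinguish a flat region from one that oscillates with amplitude $\epsilon$, whereas the ROC curve does. We therefore ask how many labels are needed for posteriors with a given optimal ROC curve.

**Our contributions.** We replace the gap by a *chord radius*, which defines a complexity $K\le H$.

- The algorithm `chord-rank` needs about $K+V$ labels, where $V\le\epsilon^{-2}$ depends on neither $d$ nor $\beta$ (Theorem 1).
- Our main result is that about $K$ labels are necessary, even for a learner who is told $\mathrm{ROC}^*$ to within an arbitrarily small fraction of $\epsilon$. A learner who is not told also needs $V$ labels (Theorem 2 and Corollary 1).
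- The largest possible improvement on $H$ is $H^\kappa$ (Corollary 2). On explicit posteriors, the exponent of $1/\epsilon$ drops from $2+d/\beta$ to $\max\{2,(2\beta+d)/(1+\beta)\}$.

## 2 Background and Preliminaries

**Notation.** The feature space $\mathcal X=[0,1]^d$ carries the sup norm and the Lebesgue measure $\lambda$, and $X$ is uniform. We write $\mu$ for the law of $\eta(X)$, and set
$$p=\int\eta,\qquad I(t,z)=[t-z,t+z],\qquad q=2+d/\beta,\qquad \Lambda=\log\frac1{\epsilon\delta}.$$
Throughout, $\epsilon,\delta\in(0,1/4]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $\beta$ and the Hölder constant $L$. They may change from line to line.

**Bipartite ranking.** A *cut* of a scoring function $s$ is a function $a=\mathbf 1\{s>u\}+v\mathbf 1\{s=u\}$, with $u\in[-\infty,\infty]$ and $v\in[0,1]$. Any two cuts of $s$ are comparable pointwise. With the usual broken line convention, the ROC curve of $s$ consists of the points
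$$(\mathrm{FP}(a),\mathrm{TP}(a))=\Big(\frac{\int a(1-\eta)}{1-p},\ \frac{\int a\eta}{p}\Big),$$
as $a$ ranges over its cuts. The curve of $\eta$ itself is $\mathrm{ROC}^*$. We call $s$ *$\epsilon$-good* if $\sup_\alpha\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha)\}\le\epsilon$.

**Assumptions on the posterior.** Fix $\beta\in(0,1]$ and $L\ge1$, both known to the learner. The class $\mathcal B_L$ consists of the functions $\eta:\mathcal X\to[1/4,3/4]$ with $|\eta(x)-\eta(y)|\le L\|x-y\|^\beta$.

**Policies and fixed confidence regime.** A policy sequentially chooses points $x$ and observes independent labels with law $\mathrm{Ber}(\eta(x))$. It stops after $\tau$ queries and returns a scoring function. It is PAC$(\epsilon,\delta)$ on a class if, for every $\eta$ in the class, it stops with an $\epsilon$-good output with probability at least $1-\delta$.

**Problem complexity.** For an interval $I$ of levels, let
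$$D(I)=\min_\theta\int_I|u-\theta|\,d\mu(u).$$
The levels in $I$ trace an arc of $\mathrm{ROC}^*$. The largest vertical distance between this arc and its chord lies between $D(I)/2$ and $16D(I)$ (Appendix A). Define the gap and the chord radius at level $t$ by
$$\Delta_\epsilon(t)=\sup\{z\le1: z\,\mu(I(t,z))\le\epsilon\},\qquad \Gamma_\epsilon(t)=\sup\{z\le1: D(I(t,z))\le\epsilon\}.$$
By inclusion of intervals, both are 1-Lipschitz in $t$. They satisfy $\epsilon\le\Delta_\epsilon\le\Gamma_\epsilon$, and $\Delta_{b\epsilon}\ge b\Delta_\epsilon$ for $b\le1$. Set
$$H(\epsilon)=\int\Delta_\epsilon^{-q}\,d\mu,\qquad K(\epsilon)=\int\Gamma_\epsilon^{-q}\,d\mu,\qquad V(\epsilon)=\frac1\epsilon\int\Delta_\epsilon^{-1}\,d\mu .$$

On $\mathcal B_L$ we have $p(1-\eta)\in[1/16,1]$. So for small $\epsilon$, $H(\epsilon)$ equals the complexity of Cheshire and Clémençon (2025) up to constants. For $t$ in the range of $\eta$ and $z\le 1$, smoothness gives $\mu(I(t,z))\ge(z/L)^{d/\beta}$. Hence
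$$\Delta_\epsilon(t)^{1+d/\beta}\le L^{d/\beta}\epsilon,\tag{1}$$
and therefore $V\le CH$.

Our lower bound involves the weak form of $K$,
$$K^\flat(\epsilon)=\sup_{0<z\le1}z^{-q}\mu\{\Gamma_\epsilon<z\}.$$
Summing over dyadic $z$ shows that $K^\flat\le K\le C(1+K^\flat)\log(1/\epsilon)$. All these quantities depend only on $\mu$, that is, only on $p$ and $\mathrm{ROC}^*$.

### 2.1 Related literature

**Comparison to bandit problems.** A threshold of the form "radius times mass" also appears in the hardness parameter of Chen et al. (2017) for selecting the top arms under aggregate regret. The first phase of our algorithm estimates functionals of $\mu$ by refining random points to different accuracies. This idea comes from multilevel Monte Carlo (Giles, 2008), and adaptive refinement is used for infinite-armed bandits by Wang et al. (2022). Instance-wise bounds that match after a constant rescaling of $\epsilon$ are familiar from Valiant and Valiant (2017).

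**Comparison to active classification.** Our second phase is the standard dyadic refinement (Minsker, 2012; Locatelli et al., 2017) with a different stopping rule. At a single known threshold, mass lying exactly on the threshold causes no excess risk, and Kpotufe et al. (2022) study its effect on active learning. Ranking involves all thresholds, and the flat levels are unknown. The distinction between learning a good rule and verifying it is studied by Balcan et al. (2010). Approximating $\mathrm{ROC}^*$ by chords underlies the passive method of Clémençon and Vayatis (2009).

**Novelty in comparison to Cheshire and Clémençon (2025).** Their lower bound controls the gaps of the hard posterior but not its ROC curve, so our upper bound does not contradict it. Keeping the curve fixed to within a small fraction of $\epsilon$ rules out the usual construction, since adding bumps that cause regret $\epsilon$ on a flat region moves the curve by order $\epsilon$. We instead resample patches of the posterior itself, in the spirit of the block bootstrap (Künsch, 1989). We then argue coordinate by coordinate, as in Assouad (1983).

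## 3 Main Theoretical Results

### 3.1 The `chord-rank` algorithm

The first phase finds intervals of levels on which $D$ is small, and *certifies* them. The second phase refines each region until its confidence interval is certified.

Let $e=\epsilon/80$, $z_k=2^{-k}$, $m=\lceil\log_2(1/e)\rceil$ and $n_k=\lceil C_0\Lambda(m+1)z_k/e\rceil$. To *evaluate $x$ to accuracy $z$* is to average $\lceil C_1\Lambda/z^2\rceil$ fresh labels at $x$. Here $C_0$ and $C_1$ are sufficiently large constants.

**Phase 1.** Draw $X_1,\dots,X_{n_0}$ independently and uniformly. Set $A_0=\{1,\dots,n_0\}$ and $T_0=[0,1]$. For $k=0,\dots,m$:

1. For each $i\in A_k$, evaluate $X_i$ to accuracy $z_k/8$ and call the result $y_i$.
2. For $\theta\in T_k$, set
$$b_k(\theta)=\frac{z_k}{n_k}\#\{i\in A_k:|y_i-\theta|\le\tfrac32z_k\},$$
$$f_k(\theta)=\frac{z_k}{n_k}\#\{i\in A_k:\tfrac38z_k<|y_i-\theta|\le\tfrac32z_k\}.$$
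3. Set $T_{k+1}=\{\theta\in T_k:b_k(\theta)>e\}$. Let $A_{k+1}$ consist of the $i\in A_k$ with $i\le n_{k+1}$ and $|y_i-\theta|\le z_k$ for some $\theta\in T_{k+1}$.

Since $b_m\le z_m\le e$, the set $T_{m+1}$ is empty. For $\theta\in[0,1]$ and $k\ge0$, certify $I(\theta,z_k)$ and all its subintervals if
$$\sum_{k\le j\le m:\ \theta\in T_{j+1}}f_j(\theta)\le e.\tag{2}$$

**Phase 2.** Initially all of $\mathcal X$ is active. For $k=0,\dots,m$:

1. Split the active region into dyadic cubes of side $r_k$, the largest power of $1/2$ with $Lr_k^\beta\le z_k/2$.
2. Evaluate the centre of each cube to accuracy $z_k/2$ and call the result $y$.
3. If $I(y,2z_k)$ is certified, or if $k=m$, set $\hat\eta=y$ on the cube and deactivate it.

The output is $\hat\eta$.

### 3.2 Theoretical guarantees for `chord-rank`

**Theorem 1.** *The algorithm `chord-rank` is PAC$(\epsilon,\delta)$ on $\mathcal B_L$. For every $\eta\in\mathcal B_L$,*
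$$\mathbb E_\eta[\tau]\le C\big(\Lambda K(\epsilon/5000)+\Lambda^3V(\epsilon)\big).$$

The right-hand side is always at most $C\Lambda^3H(\epsilon)$. The proof is in Appendix B.

### 3.3 Lower bound

A *reference posterior* is a function $\eta_0\in\mathcal B_1$ with values in $[1/3,2/3]$. Quantities attached to it carry an index $0$. Its ROC neighbourhood of radius $\sigma$ is
$$\mathcal N(\eta_0,\sigma)=\{\eta\in\mathcal B_L:\ p=p_0,\ \|\mathrm{ROC}^*-\mathrm{ROC}_0^*\|_\infty\le\sigma\}.$$

**Theorem 2.** *For every $\rho\in(0,1]$ there are $L_0,\epsilon_0,c>0$, depending only on $d,\beta,\rho$, such that the following holds for all $L\ge L_0$, all $\epsilon\le\epsilon_0$ and every reference posterior $\eta_0$.*

*(i) Every policy that is PAC$(\epsilon,1/4)$ on $\mathcal N(\eta_0,\rho\epsilon)$ satisfies*
$$\sup_{\eta\in\mathcal N(\eta_0,\rho\epsilon)}\mathbb E_\eta[\tau]\ge c\,K_0^\flat(100\epsilon).$$

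*(ii) Every policy that is PAC$(\epsilon,1/4)$ on $\mathcal B_L$ satisfies $\mathbb E_{\eta_0}[\tau]\ge c\,V_0(\epsilon)$.*

For the corollaries, fix $\rho=10^{-5}$, $L\ge L_0$ and $\epsilon\le\epsilon_0$. Let $M$ be the infimum of $\sup_{\eta\in\mathcal N(\eta_0,\rho\epsilon)}\mathbb E_\eta[\tau]$ over the policies that are PAC$(\epsilon,\delta)$ on $\mathcal B_L$. Let $M^{\rm told}$ be the same infimum over the policies that are only required to be PAC$(\epsilon,\delta)$ on the neighbourhood.

**Corollary 1.** *For every reference posterior,*
$$cK_0^\flat(100\epsilon)\le M^{\rm told}\le C\Lambda K_0(\epsilon/10^4),$$
$$c\big(K_0^\flat(100\epsilon)+V_0(\epsilon)\big)\le M\le C\Lambda^3\big(K_0(\epsilon/10^4)+V_0(\epsilon)\big).$$
*The last bound is attained by `chord-rank`, which does not know $\eta_0$.*

Thus $K$ is the cost of ranking when the ROC curve is approximately known, and $V$ is the additional cost of not knowing it.

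The rescaling of $\epsilon$ is harmless at most scales. Indeed, $K_0$ is monotone and lies between $1$ and $\epsilon^{-q}$. So the ratio $K_0(\epsilon/10^4)/K_0(100\epsilon)$ exceeds $n$ for only $O(n/\log n)$ of the values $\epsilon=2^{-2},\dots,2^{-n}$.

### 3.4 Sketch proof of Theorem 2

The full proof is in Appendix C. For (i), take a window of levels of width about $z$ on which $D$ exceeds $100\epsilon$. Cut its preimage $U$ into boxes of side about $z^{1/\beta}$. Independently, and with a suitable probability, overwrite each box by a patch copied from a uniformly random place in $U$.

On average this leaves $\mu$ unchanged, and the fluctuations of the ROC curve are much smaller than $\epsilon$. The probability is tuned so that ignoring the overwritten boxes costs more than $\epsilon$. They could be anywhere in $U$, and inspecting one box takes about $z^{-2}$ labels. Hence about $\lambda(U)z^{-q}$ labels are needed. Separated windows can be randomised simultaneously, so their costs add up.

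## 4 Examples

If $\mu$ has a density bounded above and below on its range, then $\Gamma_\epsilon$ and $\Delta_\epsilon$ are both of order $\sqrt\epsilon$. In that case $H$ cannot be improved. The next two examples lie at the other extreme.

**The ramp ($\beta=1$).** Let $\eta_0(x)$ be $x_1$ clipped to $[1/3,2/3]$.

**The staircase ($\beta<1$).** Let $G$ be the Cantor function of the symmetric Cantor set with two pieces of ratio $2^{-1/\beta}$. It is $\beta$-Hölder. Let $\eta_0(x)=1/3+bG(x_1)$, with $b>0$ small enough for $\eta_0$ to be a reference posterior.

**Corollary 2.** *Let $\kappa=\max\{\beta/(1+\beta),\,2\beta/(2\beta+d)\}$. The constants below may depend on $\eta_0$.*

*(i) For every non-constant reference posterior, $M\ge cH_0(\epsilon)^\kappa$ for all small $\epsilon$.*

*(ii) For the ramp and the staircase, $H_0(\epsilon)$ is of order $\epsilon^{-2-d/\beta}$, and $M\le C\Lambda^3H_0(\epsilon)^\kappa$.*

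On these examples the exponents of $1/\epsilon$ are as follows.

| $(\beta,d)$ | $(1,1)$ | $(1,2)$ | $(1,10)$ | $(1/10,2)$ |
|---|---|---|---|---|
| Gap complexity $H$ | 3 | 4 | 12 | 22 |
| Optimal complexity $M$ | 2 | 2 | 6 | 2 |

## 5 Discussion and Perspectives

**Exact knowledge of the curve.** Theorem 2(i) holds for every $\rho>0$ but fails for $\rho=0$. Take $\beta=1$, and let $\eta_0$ be $x_1$ clipped to $I(1/2,200\epsilon)$. Then $K_0^\flat(100\epsilon)\ge c\epsilon^{-2-d}$.

Any $\eta\in\mathcal B_L$ with the same law has zero gradient almost everywhere on its two flat levels, so $\int\|\nabla\eta\|\le C\epsilon$. By the $L^1$ Poincaré inequality, $\eta$ is within $\epsilon/32$ in $L^1$ of its averages on a grid of constant size. Estimating these averages to within $\epsilon/32$ takes $C\epsilon^{-2}\log(1/\delta)$ labels, and by Lemma 1 the result is $\epsilon$-good. The exact curve therefore constrains the geometry of the level sets. We leave the complexity at $\rho=0$ open.

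**Scope.** Our posteriors are bounded away from $0$ and $1$, so we do not address the Kullback–Leibler effects near the endpoints that Cheshire and Clémençon consider. The lower bound leaves a constant factor of room in the Hölder constant. We have not optimised the logarithmic factors.

## A Properties of the ROC curve and the chord radius

For $a:\mathcal X\to[0,1]$, define
$$\Psi(\theta)=\int(\eta-\theta)_+,$$
$$E_\theta(a)=\Psi(\theta)-\int a(\eta-\theta)=\int\big[a(\theta-\eta)_++(1-a)(\eta-\theta)_+\big].$$
In Lemma 1, $\theta$ ranges over $[1/4,3/4]$.

**Lemma 1.** *(i) If every cut $a$ of $s$ has $\min_\theta E_\theta(a)\le\epsilon/16$, then $s$ is $\epsilon$-good.*

*(ii) If $s$ is $\epsilon$-good, then every cut has $\min_\theta E_\theta(a)\le\epsilon$. Moreover, for every $\theta$, some cut has $E_\theta(a)\le\epsilon$.*

*(iii) If $p=p_0$, then $\|\Psi-\Psi_0\|_\infty\le\|\mathrm{ROC}^*-\mathrm{ROC}^*_0\|_\infty\le16\|\Psi-\Psi_0\|_\infty$.*

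*Proof.* We have $\int a(\eta-\theta)=p(1-\theta)\mathrm{TP}(a)-(1-p)\theta\,\mathrm{FP}(a)$. Also $E_\theta\ge0$, and each cut of $\eta$ has $E_\theta=0$ for some $\theta$. Hence
$$\mathrm{ROC}^*(\alpha)=\min_\theta\frac{\Psi(\theta)+(1-p)\theta\alpha}{p(1-\theta)},\qquad \mathrm{ROC}^*(\mathrm{FP}(a))-\mathrm{TP}(a)=\min_\theta\frac{E_\theta(a)}{p(1-\theta)}.\tag{3}$$
Since $p(1-\theta)\in[1/16,1]$, this gives (i) and the first claim of (ii). For the second claim, take the cut of $s$ with the same false positive rate as $\mathbf 1\{\eta>\theta\}$. At that rate, the minima in (3) are attained at $\theta$.

Part (iii) follows from (3) and the dual formula $\Psi(\theta)=\max_\alpha\{p(1-\theta)\mathrm{ROC}^*(\alpha)-(1-p)\theta\alpha\}$. Outside $[1/4,3/4]$ we have $\Psi=\Psi_0$. ∎

The chord of the arc associated with $I$ is traced by the functions $a$ that equal $1$ where $\eta$ is above $I$, a constant $v$ where $\eta\in I$, and $0$ elsewhere. They satisfy $\min_\theta E_\theta(a)\le D(I)$. For $v=1/2$ they also satisfy $\min_\theta E_\theta(a)\ge D(I)/2$. With (3), this proves the interpretation of $D$ given in Section 2.

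Write $F(\theta,w)=\int_{I(\theta,w)}|u-\theta|\,d\mu(u)$. In the next two lemmas, $e>0$ is arbitrary.

**Lemma 2.** *Let $g=\Gamma_e(t)$. There exist $\theta$ and $w\in[g/128,g/4]$ with $|\theta-t|\le w/16$ and $F(\theta,w)\le e$.*

*Proof.* Let $\theta'$ attain the minimum in $D(I(t,g/2))\le e$. If $|\theta'-t|\le g/64$, take $\theta=\theta'$ and $w=g/4$. Otherwise take $\theta=t$ and $w=g/128$, and note that $|u-t|\le|u-\theta'|$ on $I(t,w)$. ∎

**Lemma 3.** *If $\|\Psi-\Psi_0\|_\infty\le e/8$, then*
$$\Gamma_{2e}\ge\Gamma^0_e/512,\qquad \int(\Gamma_e^0)^{-q}\,d\mu\le CK_0(e),\qquad V(e)\le CV_0(e).$$

*Proof.* A continuous, piecewise linear, compactly supported function $\phi$ is a linear combination of functions $(\cdot-\theta)_+$. If its slope jumps have total size $J$, it follows that $|\int\phi\,d(\mu-\mu_0)|\le Je/8$. Apply this to $\min\{|u-\theta|,(w-|u-\theta|)_+\}$, where $J=8$, and to $\min\{z,(2z-|u-t|)_+\}$, where $J=4$. We obtain
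$$F(\theta,w/2)\le F_0(\theta,w)+e,\qquad z\mu(I(t,z))\le z\mu_0(I(t,2z))+e/2.\tag{4}$$

Take $\theta,w$ from Lemma 2 applied to $\eta_0$. Since $I(t,w/4)\subset I(\theta,w/2)$, the first inequality gives $\Gamma_{2e}(t)\ge w/4\ge\Gamma^0_e(t)/512$. The second, with $z=\Delta_e^0(t)/4$, gives $\Delta_e\ge\Delta^0_e/4$.

Now let $g$ be either $\Gamma_e^0$ or $\Delta_e^0$, and let $z\le1$. Take a maximal $z$-separated subset $\{t_i\}$ of $\{g<z\}$. Each point satisfies $z\mu_0(I(t_i,z))>e$, so (4) gives $\mu(I(t_i,z))\le2\mu_0(I(t_i,2z))$. The intervals $I(t_i,2z)$ lie in $\{g<3z\}$ and overlap at most five times. Thus
$$\mu\{g<z\}\le10\,\mu_0\{g<3z\}.$$
This is trivial for $z>1$. Integrating over $z$ gives $\int g^{-b}d\mu\le10\cdot3^b\int g^{-b}d\mu_0$ for every $b>0$. Take $b=q$ and $b=1$. ∎

## B Proof of Theorem 1

Let $\mu_k$ be the empirical law of $\eta(X_1),\dots,\eta(X_{n_k})$. Let $\mathcal E$ be the event that every evaluation achieves its accuracy and that, for every $k\le m$ and every union $B$ of two intervals,
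$$z_k\mu(B)\le2z_k\mu_k(B)+\frac e{2(m+1)},\qquad z_k\mu_k(B)\le2z_k\mu(B)+\frac e{2(m+1)}.\tag{5}$$

**Lemma 4.** *For $C_0$ and $C_1$ large enough, $\mathbb P(\mathcal E)\ge1-\delta\epsilon^q$.*

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), applied to unions of two intervals. For $n$ independent points, they imply that with probability $1-\delta'$, each of the true and empirical measures of every such set is at most twice the other plus $C\log(2n/\delta')/n$. Taking $\delta'=\delta\epsilon^q/(2m+2)$ gives (5).

There are at most $C\Lambda^2\epsilon^{-q}$ evaluations. By Hoeffding's inequality, each fails with conditional probability at most $2(\epsilon\delta)^{2C_1}$. A union bound concludes. ∎

**Lemma 5.** *On $\mathcal E$, the following hold.*

*(i) Every certified interval $I$ has $D(I)\le\epsilon/16$.*

*(ii) For every $t\in[1/4,3/4]$, the interval $I(t,\Gamma_{e/32}(t)/1000)$ is certified.*

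*(iii) Every $i\in A_k$ has $\Delta_e(\eta(X_i))\le8z_k$.*

*Proof.* We first claim that if $\theta\in T_k$, $i\le n_k$ and $|\eta(X_i)-\theta|\le z_k$, then $i\in A_k$. This is clear for $k=0$. For $k\ge1$, induction gives $i\in A_{k-1}$. In round $k-1$ we then have $|y_i-\theta|\le z_k+z_{k-1}/8\le z_{k-1}$, so $i\in A_k$.

(i) Let $(\theta,k)$ satisfy (2), and let $l$ be the last index with $\theta\in T_l$. Since $F(\theta,\cdot)$ is nondecreasing and $(\theta,l)$ satisfies (2), we may assume $k\le l$. By the claim and (5),
$$\begin{aligned}F(\theta,z_k)&\le\sum_{j=k}^{l-1}z_j\,\mu\{u:z_j/2<|u-\theta|\le z_j\}+z_l\,\mu(I(\theta,z_l))\\&\le2\sum_{j=k}^{l-1}f_j(\theta)+2b_l(\theta)+\frac e2\ \le\ 5e=\frac{\epsilon}{16}.\end{aligned}$$

(ii) The points counted by $f_j(\theta)$ satisfy $z_j/4<|\eta(X_i)-\theta|\le2z_j$. Moreover, $\sum_jz_j\mathbf 1\{z_j<4|u-\theta|\}\le8|u-\theta|$. By (5), the sum in (2) is therefore at most $16F(\theta,2z_k)+e/2$.

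Take $\theta,w$ from Lemma 2 with tolerance $e/32$, and take $k$ with $w/4<z_k\le w/2$. Then (2) holds. The interval $I(\theta,z_k)$ contains $I(t,3w/16)$, and $3w/16\ge\Gamma_{e/32}(t)/1000$.

(iii) The case $k=0$ is trivial. If $i\in A_{k+1}$, then $|\eta(X_i)-\theta|\le9z_k/8$ for some $\theta$ with $b_k(\theta)>e$. By (5), $z_k\mu(I(\theta,2z_k))>e/4$. Hence $4z_k\,\mu(I(\eta(X_i),4z_k))>e$, so $\Delta_e(\eta(X_i))\le4z_k=8z_{k+1}$. ∎

**Lemma 6.** *Let $g$ take values in $(0,1]$. Suppose that every certified interval has $D\le\epsilon/16$, and that all subintervals of $I(t,g(t)/1000)$ are certified for $t\in[1/4,3/4]$. If its evaluations are accurate, Phase 2 returns an $\epsilon$-good function after at most $C\Lambda\int g^{-q}d\mu$ queries.*

*Proof.* Write $z(x)=z_k$ if $x$ is deactivated in round $k$. Then $|\hat\eta(x)-\eta(x)|\le z(x)$ and $D(I(\hat\eta(x),2z(x)))\le\epsilon/16$. For $k=m$, the latter holds because $2z_m\le\epsilon/16$.

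Let $a$ be a cut of $\hat\eta$ at threshold $u$. Call $x$ *misplaced* if $a(x)\ne\mathbf 1\{\eta(x)>u\}$. For such a point, $u$ lies between $\eta(x)$ and $\hat\eta(x)$. If no point is misplaced, then $\min_\theta E_\theta(a)=0$.

Otherwise, choose a misplaced point $x^*$ with $z(x^*)$ maximal. The interval $I=I(\hat\eta(x^*),2z(x^*))$ contains $u$ and the value of $\eta$ at every misplaced point. So $a=1$ where $\eta$ is above $I$, and $a=0$ where $\eta$ is below $I$. Taking for $\theta$ a median of $\mu$ on $I$ gives $E_\theta(a)\le D(I)\le\epsilon/16$. By Lemma 1(i), $\hat\eta$ is $\epsilon$-good.

A cube containing $x$ is deactivated as soon as $3z_k\le g(\eta(x))/1000$. The region active in round $k$ therefore has measure at most $\mu\{g<6000z_k\}$. The total cost is at most
$$C\Lambda\sum_kz_k^{-q}\mu\{g<6000z_k\}\le C\Lambda\int g^{-q}d\mu.\qquad∎$$

*Proof of Theorem 1.* Lemmas 4 to 6 give the PAC property. They also bound the cost of Phase 2 on $\mathcal E$ by $C\Lambda K(e/32)\le C\Lambda K(\epsilon/5000)$. By Lemma 5(iii), the expected cost of Phase 1 on $\mathcal E$ is at most
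$$C\Lambda\sum_{k\le m}z_k^{-2}n_k\,\mu\{\Delta_e\le8z_k\}\le\frac{C\Lambda^3}e\sum_kz_k^{-1}\mu\{\Delta_e\le8z_k\}\le C\Lambda^3V(\epsilon).$$
We always have $\tau\le C\Lambda^3\epsilon^{-q}$. So the complement of $\mathcal E$ contributes at most $C\Lambda^3\le C\Lambda^3V(\epsilon)$. ∎

## C Proof of lower bound

In this section, constants depend only on $d,\beta,\rho$. On $[1/4,3/4]$ we have $\mathrm{kl}(u,v)\le6(u-v)^2$. For any policy with queries $x_1,x_2,\dots$, the chain rule (as in Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$\mathrm{KL}(\mathbb P_\eta,\mathbb P_{\eta'})\le6\,\mathbb E_\eta\sum_{l\le\tau}(\eta(x_l)-\eta'(x_l))^2.\tag{6}$$

### Proof of Theorem 2(i)

Write $\Gamma=\Gamma^0_{100\epsilon}$ and $\nu(z)=\mu_0\{\Gamma<z\}$. If $D_0(\mathbb R)\le100\epsilon$, then $\Gamma\equiv1$ and the bound is zero. We assume $D_0(\mathbb R)>100\epsilon$.

**Step 1: choosing the windows.** Let $t$ be in the range of $\eta_0$, and put $g=\Gamma(t)$. Since $D_0(I(t,3g/4))\le100\epsilon$, the range is not contained in $I(t,3g/4)$. It therefore contains a level $t'$ with $|t-t'|=g/2$.

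The intervals $I(t,g/8)$ and $I(t',g/8)$ each have mass at least $(g/8)^{d/\beta}$. Every $\theta$ is at distance at least $g/8$ from one of them. So $(g/8)^{1+d/\beta}\le100\epsilon$, that is,
$$\Gamma(t)\le\bar z:=8(100\epsilon)^{\beta/(\beta+d)}.$$

Choose $z\le1$ with $z^{-q}\nu(z)\ge K_0^\flat(100\epsilon)/2$. Since $\nu(2\bar z)=1$, we have $z\le4\bar z$. For $\epsilon_0$ small enough, it follows that
$$z^{1+d/\beta}\le C\epsilon,\qquad 9z\le1/12,\qquad\nu(4z)\le2\cdot4^q\nu(z).\tag{7}$$

Take a maximal $z$-separated set $\{t_j\}$ of levels in the range with $\Gamma(t_j)<z$. Then $\sum_j\mu_0(I(t_j,z))\ge\nu(z)$. The intervals $I(t_j,3z)$ lie in $\{\Gamma<4z\}$ and overlap at most seven times, so
$$\sum_j\mu_0(I(t_j,3z))\le14\cdot4^q\nu(z).$$
Put $J=28\cdot4^q$, and discard each $j$ with $\mu_0(I(t_j,3z))>J\mu_0(I(t_j,z))$. This removes at most $\nu(z)/2$ from the first sum. Order the remaining levels and keep the heaviest residue class of indices modulo 19.

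The kept intervals $I(t_j,9z)$ are disjoint, and
$$D_0(I(t_j,z))>100\epsilon,\qquad\mu_0(I(t_j,3z))\le J\mu_0(I(t_j,z)),\qquad\sum_j\mu_0(I(t_j,z))\ge\frac{\nu(z)}{38}.\tag{8}$$

**Step 2: cutting a window into boxes.** Fix a kept level $t$. Let $\gamma\le\min\{1/(5J),1/(18d)\}$ be a small constant, chosen below. The constants $C$ in Steps 2 to 5 do not depend on $\gamma$.

Put $r=1/\lceil(\gamma z)^{-1/\beta}\rceil$ and $h=\gamma r$. Divide $\mathcal X$ into closed cubes of side $r$. On each cube, $\eta_0$ varies by at most $\gamma z$. Let $U$ be the union of the $N$ cubes that meet $\{|\eta_0-t|\le2z\}$. Then $|\eta_0-t|\le(2+\gamma)z$ on $U$, so the sets $U$ of different windows are disjoint.

Let $\theta$ be the mean of $\eta_0$ on $U$, and put
$$S=\int_U|\eta_0-\theta|,\qquad\pi=\frac{100\epsilon}S.$$
By (8), $\pi<1$. Also by (8), $|\eta_0-t|\le z$ on at least a fraction $1/J$ of $U$. Thus
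$$|\theta-t|\le(2+\gamma-1/J)z\le(2-4\gamma)z.\tag{9}$$

Let $\mathcal G$ be the union of the hyperplanes of a second grid of side $r$, shifted relative to the first. Define
$$\psi(x)=\min\Big\{1,\frac{\mathrm{dist}(x,\mathcal G\cup(\mathcal X\setminus U))}h\Big\},\qquad R=\{x\in U:\psi(x)<1\}.$$
We claim that the shift can be chosen so that
$$\frac{\lambda(R)}{\lambda(U)}+\frac1S\int_R|\eta_0-\theta|\le9d\gamma.\tag{10}$$
Under a uniform shift, a given point is within $h$ of $\mathcal G$ with probability at most $2d\gamma$. For some shift, such points therefore contribute at most $4d\gamma$ to (10).

The points within $h$ of $\mathcal X\setminus U$ fill at most a fraction $2d\gamma$ of any cube of $U$. A cube containing such a point lies within $2r$ of a point where $|\eta_0-t|>2z$. By (9), $|\eta_0-\theta|\ge2\gamma z$ throughout that cube, so $|\eta_0-\theta|$ varies there by a factor of at most $3/2$. These points thus contribute at most $2d\gamma+3d\gamma$. This proves (10).

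The *boxes* $Q_i$ are the intersections of $U$ with the half-open cells of the shifted grid. Their volumes satisfy $v_i\le r^d=\lambda(U)/N$.

**Step 3: resampling patches.** Let $\Phi$ replace each coordinate of a vector by its distance to $2r\mathbb Z$. A *random patch* is the function
$$f(x)=\eta_0\big(o+\Phi(x+\xi)\big).$$
Here $o$ is the lower corner of a uniformly chosen cube of $U$, and $\xi$ is independent and uniform on $[0,2r]^d$. Every patch has Hölder constant $1$ and takes values in $I(t,3z)$. For each fixed $x$, the point $o+\Phi(x+\xi)$ is uniform on $U$. In particular,
$$\mathbb E(f(x)-\theta)_+=\mathbb E(\theta-f(x))_+=\frac S{2\lambda(U)}.\tag{11}$$

Draw independent patches $f_i$ and independent variables $B_i\sim\mathrm{Ber}(\pi)$. Set
$$\tilde\eta=\eta_0+\sum_iB_i\mathbf 1_{Q_i}(f_i-\eta_0),\qquad\zeta=\frac{\int\psi(\tilde\eta-\eta_0)}{\int\psi},\qquad\eta=\eta_0+\psi\,(\tilde\eta-\eta_0-\zeta).$$
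Then $\int\eta=\int\eta_0$ and $|\zeta|\le6z$. On $U$, the function $\eta$ takes values in $I(t,9z)\subset[1/4,3/4]$.

We check the smoothness of $\eta$. On one box, the factor multiplying $\psi$ is bounded by $12z$ and has Hölder constant $2$. If $x\in Q_i$ and $y\notin Q_i$, then $\psi(x)\le\|x-y\|/h$. In all cases, $\eta-\eta_0$ changes between $x$ and $y$ by at most
$$2\|x-y\|^\beta+24z\min\{1,\|x-y\|/h\}.$$
Since $zh^{-\beta}\le2/\gamma^2$, we have $\eta\in\mathcal B_L$ whenever $L\ge3+48/\gamma^2$. The same argument applies when all windows are perturbed at once.

**Step 4: the ROC curve barely moves.** Define
$$W(u)=\lambda\{\tilde\eta>u\}-\lambda\{\eta_0>u\},$$
$$\omega_1=\int|W(u)|\,du,\qquad\omega_2=\|(1-\psi)(\tilde\eta-\eta_0)\|_1,\qquad \omega=\omega_1+\omega_2.$$
By (10) and (11),
$$\mathbb E\omega_2\le\pi\int_R\Big(\frac S{\lambda(U)}+|\eta_0-\theta|\Big)\le900\,d\gamma\epsilon .$$

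The variable $W(u)$ is a sum of independent terms, one for each box. Its mean is zero, because $f_i(x)$ has the law of $\eta_0$ on $U$. The $i$-th term is $B_i$ times a difference of two numbers in $[0,r^d]$, and the square of such a difference is at most $r^d$ times their sum. Hence
$$\mathbb EW(u)^2\le2\pi r^d\lambda(U\cap\{\eta_0>u\}).$$
Passing to complements gives the same bound with $\{\eta_0\le u\}$. Use the first bound for $u\ge\theta$ and the second for $u<\theta$. This yields $\int\mathbb EW^2\le2\pi r^dS=200r^d\epsilon$.

Since $W$ vanishes outside $I(t,3z)$, the Cauchy–Schwarz inequality gives $\mathbb E\omega_1\le(1200\,zr^d\epsilon)^{1/2}$. By (7), $zr^d\le C\gamma\epsilon$. By Markov's inequality, we can therefore fix $\gamma$ so small that
$$\mathbb P(\omega>\rho\epsilon/32)\le0.01,\qquad600\,zr^d\le\epsilon.\tag{12}$$

We have $|\int(\tilde\eta-\eta_0)|=|\int W|\le\omega_1$, so $\|\zeta\psi\|_1\le\omega$ and $\|\eta-\tilde\eta\|_1\le\omega_2+\omega$. Also, $\int(\tilde\eta-u)_+-\Psi_0(u)=\int_u^\infty W$. Consequently,
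$$\|\eta-\tilde\eta\|_1\le2\omega,\qquad\|\Psi-\Psi_0\|_\infty\le2\omega.\tag{13}$$
On $U$, the functions $\eta$ and $\eta_0$ take values in $I(t,9z)$ and have the same integral. So $\Psi=\Psi_0$ outside $I(t,9z)$.

Call a draw *valid* if $\omega\le\rho\epsilon/32$. Our prior $\Pi$ makes an independent draw in each window. It applies the draw if it is valid, and leaves the window unchanged otherwise. The intervals $I(t_j,9z)$ are disjoint, so $\|\Psi-\Psi_0\|_\infty\le\rho\epsilon/16$. By Lemma 1(iii), $\Pi$ is supported on $\mathcal N(\eta_0,\rho\epsilon)$.

**Step 5: few queries lead to a large loss.** Fix one window, and condition on the draws in all the others. In the fixed window, apply the draw whether or not it is valid. Interrupt the policy when it is about to exceed $n=c_1N/z^2$ queries in $U$, where $c_1$ is a small constant. Let $P$ be the resulting law of the transcript, and let $\tau_i$ be the number of queries in $Q_i$.

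Let $a$ be the cut of the output with $\int a=\lambda\{\eta_0>\theta\}$. Put $a=0$ if there is no output. Then $a$ depends only on the transcript. Define
$$\ell_i(a,f)=\int_{Q_i}\big[a(\theta-f)_++(1-a)(f-\theta)_+\big],\qquad \bar\ell_i(f)=\int_{Q_i}|f-\theta|,$$
$$\mathcal L=\sum_iB_i\ell_i(a,f_i),\qquad Z=\sum_iB_i\bar\ell_i(f_i).$$
We have $0\le\ell_i\le\bar\ell_i$ and $\mathbb EZ=\pi S=100\epsilon$. By (12), $\mathrm{Var}\,Z\le6zr^d\,\mathbb EZ\le\epsilon^2$.

Let $P_{i,f}$ be the law of the transcript when $(B_i,f_i)$ is replaced by $(1,f)$. By (10), $\int\psi\ge\lambda(U)/2$. The replacement therefore changes $\eta$ by at most $6z\mathbf 1_{Q_i}+(12z/N)\mathbf 1_U$. By (6), the joint convexity of KL and Pinsker's inequality,
$$\mathrm{TV}(P,P_{i,f})\le\chi_i:=Cz\,(\mathbb E\tau_i+n/N)^{1/2}\qquad\text{for every patch }f.$$
By (11), for any fixed $a$, the mean of $\ell_i(a,f)$ over a fresh patch $f$ is $v_iS/(2\lambda(U))$. Hence
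$$\begin{aligned}\mathbb E[B_i\ell_i(a,f_i)]&=\pi\,\mathbb E_f\,\mathbb E_{P_{i,f}}\ell_i(a,f)\\&\ge\pi\,\mathbb E_f\big[\mathbb E_P\ell_i(a,f)-\chi_i\bar\ell_i(f)\big]=100\epsilon\,\frac{v_i}{\lambda(U)}\Big(\frac12-\chi_i\Big).\end{aligned}$$
The weights $v_i/\lambda(U)$ sum to one and are at most $1/N$, and $\sum_i\tau_i\le n$. By Jensen's inequality,
$$\sum_i\frac{v_i}{\lambda(U)}\chi_i\le Cz\,(2n/N)^{1/2}\le\frac1{20}$$
for $c_1$ small enough. So $\mathbb E\mathcal L\ge45\epsilon$. On the other hand,
$$\mathbb E\mathcal L\le2\epsilon+\mathbb E[Z\mathbf 1\{\mathcal L>2\epsilon\}]\le3\epsilon+100\epsilon\,\mathbb P(\mathcal L>2\epsilon).$$
We conclude that
$$\mathbb P(\mathcal L>2\epsilon)\ge0.42.\tag{14}$$

**Step 6: a good ranking has a small loss.** Suppose that the draw is valid and the output is $\epsilon$-good. By Lemma 1(ii), $E_u(a)\le\epsilon$ for some $u$. Put $v=\int a$, so that $E_u(a)=\Psi(u)+uv-\int a\eta$.

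Since $\Psi_0(u)\ge\int_{\{\eta_0>\theta\}}(\eta_0-u)$, with equality at $u=\theta$, the function $\Psi_0(u)+uv$ is minimal at $\theta$. Thus
$$E_\theta(a)\le E_u(a)+2\|\Psi-\Psi_0\|_\infty\le\epsilon+\epsilon/8.$$
The integrand of $E_\theta$ is nonnegative and 1-Lipschitz in $\eta$. So (13) gives $\mathcal L\le E_\theta(a)+2\omega\le2\epsilon$.

It follows that $\mathcal L>2\epsilon$ requires one of three events: an invalid draw, a failure of the policy on a valid draw, or an interruption on a valid draw. The first two have probability at most $0.01$ and $0.25$. By (14), the third has probability at least $0.16$.

Under $\Pi$, the original policy therefore makes on average at least
$$0.16\,c_1Nz^{-2}\ge c\,\mu_0(I(t,z))\,z^{-q}$$
queries in $U$. Summing over the windows and using (8) gives
$$\int\mathbb E_\eta[\tau]\,d\Pi(\eta)\ge c\,z^{-q}\nu(z)\ge c\,K_0^\flat(100\epsilon).\qquad∎$$

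### Proof of Theorem 2(ii)

**Step 1: choosing the windows.** Write $\Delta=\Delta^0_\epsilon$. Recursively, let $t_j$ minimise $\Delta$ among the levels $t$ in the range of $\eta_0$ that satisfy $|t-t_i|\ge9\Delta(t)$ for all $i<j$. The process ends because $\Delta\ge\epsilon$. Put $w_j=2\Delta(t_j)$. By (1), $w_j$ is small when $\epsilon_0$ is small. The intervals $I(t_j,2w_j)$ are disjoint, and $w_j\mu_0(I(t_j,w_j))>\epsilon$.

Charge each level $t$ in the range to the first $j$ with $|t-t_j|<9\Delta(t)$. Then $\Delta(t)\ge\Delta(t_j)$. The levels charged to $j$ with $\Delta(t)\in[u,2u)$ lie within $18u$ of $t_j$. They are covered by at most 73 intervals of radius $u/2$ centred at such levels, each of mass at most $2\epsilon/u$. They therefore contribute at most $146/u^2$ to $V_0(\epsilon)$. Summing over $u=2^k\Delta(t_j)$, $k\ge0$, and over $j$ gives
$$V_0(\epsilon)\le C\sum_jw_j^{-2}.\tag{15}$$

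**Step 2: two incompatible alternatives.** Fix $(t,w)=(t_j,w_j)$, and put $r=1/\lceil w^{-1/\beta}\rceil$. Let $U$ be the union of the grid cubes of side $r$ that meet $\{|\eta_0-t|\le w\}$. Then $\lambda(U)>\epsilon/w$ and $|\eta_0-t|\le2w$ on $U$. The sets $U$ for different $j$ are disjoint.

Fix a Lipschitz function $\phi:[0,1]^d\to[-1,1]$ that vanishes on the boundary and equals $1$ and $-1$ on two sets of volume $1/4$. Place a rescaled copy of $\phi$ on each cube of $U$, call the result $\phi_U$, and set $\eta^\pm=\eta_0\pm12w\phi_U$. Both functions lie in $\mathcal B_L$ for $L_0$ large and $\epsilon_0$ small. Let $U_\pm=\{\phi_U=\pm1\}$.

Suppose that $s$ is $\epsilon$-good for both $\eta^+$ and $\eta^-$. By Lemma 1(ii), it has cuts $a^\pm$ with $E_t(a^\pm)\le\epsilon$ under $\eta^\pm$. On $U_+$ we have $\eta^+\ge t+10w$ and $\eta^-\le t-10w$. If $a^+\le a^-$, then
$$2.5\,\epsilon<10w\lambda(U_+)\le10w\int_{U_+}\big[(1-a^+)+a^-\big]\le2\epsilon,$$
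a contradiction. If $a^-\le a^+$, the same argument applies on $U_-$. So no scoring function is good for both.

The event that the output is good for $\eta^+$ thus has probability at least $3/4$ under $\eta^+$ and at most $1/4$ under $\eta^-$. One of these two laws is at total variation distance at least $1/4$ from $\mathbb P_{\eta_0}$. By (6) and Pinsker's inequality, the expected number of queries in $U$ under $\eta_0$ is at least $cw^{-2}$. Summing over $j$ and using (15) completes the proof. ∎

## D Proofs of the corollaries

*Proof of Corollary 1.* The lower bounds follow from Theorem 2.

For the upper bounds, let $e=\epsilon/10^4$. By Lemma 1(iii), every $\eta$ in the neighbourhood has $\|\Psi-\Psi_0\|_\infty\le e/8$. Lemma 3 gives $K(\epsilon/5000)\le CK_0(e)$ and $V(\epsilon)\le V(e)\le CV_0(\epsilon)$. Theorem 1 then bounds $M$.

For $M^{\rm told}$, skip Phase 1 and certify the subintervals of each $I(t,\Gamma_e^0(t)/1000)$. By Lemma 3, they have $D\le2e\le\epsilon/16$. By Lemmas 6 and 3, Phase 2 succeeds at cost $C\Lambda K_0(e)$ when its evaluations are accurate. The complementary event has probability at most $\delta\epsilon^q$, and adds at most $C\Lambda$ to the expected cost. ∎

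*Proof of Corollary 2.* (i) Let $t$ minimise $\Delta^0_\epsilon$ on the range of $\eta_0$, with value $u$. Then $H_0\le u^{-q}$. The interval $I(t,2u)$ has mass at least $\epsilon/(2u)$, and $\Delta^0_\epsilon\le3u$ on it. Hence
$$V_0\ge\frac1{6u^2}\ge\frac16H_0^{2/q}.$$

Since $\eta_0$ is not constant, it takes different values at two points that differ in only one coordinate. By continuity, it takes every value of some nondegenerate interval $I_0$ on each line in a family of parallel lines of positive measure. Smoothness along these lines gives $\mu_0(I(t,z))\ge cz^{1/\beta}$ for $t\in I_0$ and $z\le1$.

Using two levels of $I_0$ at distance $z/2$, as in Step 1 of the proof of Theorem 2(i), we get $D_0(I(t,z))\ge cz^{1+1/\beta}$ for $t\in I_0$ and small $z$. So $\Gamma^0_{100\epsilon}\le C\epsilon^{\beta/(1+\beta)}$ on $I_0$, which has positive mass. Since $H_0\le\epsilon^{-q}$,
$$K_0^\flat(100\epsilon)\ge c\,\epsilon^{-q\beta/(1+\beta)}\ge cH_0^{\beta/(1+\beta)}.$$
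As $2/q=2\beta/(2\beta+d)$, Corollary 1 gives (i).

(ii) In both examples $\mu_0$ has an atom, at which $\Delta^0_\epsilon\le C\epsilon$. So $H_0$ is of order $\epsilon^{-q}$. We claim that
$$D_0(I(t,z))\le Cz^{1+1/\beta}\qquad\text{for all } t \text{ and all } z\le1.$$
It suffices to treat small $z$.

For the ramp, a short interval contains at most one atom. Centre at that atom, if there is one. The remaining mass is at most $2z$, which proves the claim.

For the staircase, an interval of $G$-values of length less than $2^{-k}$ contains at most one multiple of $2^{-k}$. Centre at that multiple, if there is one. The rest of the interval lies in two open dyadic intervals of generation $k$, each of mass at most $2^{-k/\beta}$. This proves the claim.

It follows that $\Gamma^0_\epsilon\ge c\epsilon^{\beta/(1+\beta)}$. Together with $V_0\le\epsilon^{-2}$, Corollary 1 gives
$$M\le C\Lambda^3\big(\epsilon^{-q\beta/(1+\beta)}+\epsilon^{-2}\big)\le C\Lambda^3H_0^\kappa.\qquad∎$$
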